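\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}

\newcommand{\PL}{\mathbf{PL}}
\newcommand{\dep}{\mathop{=\!}}

\begin{document}
\title{Counting instead of negating in propositional team semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Propositional logic with dependence atoms and inclusion atoms (in which the constants $\top$ and $\bot$ may occur) defines, over a finite set of variables, exactly the team properties that contain the empty team. Yang proved this by excluding the unwanted teams one at a time, which requires indirect ways of expressing complements. In this note we give a simpler, self-contained proof. It uses a normal form that lists the wanted teams and has one conjunct for each size of a nonempty team. No complemented property has to be expressed, and neither flatness nor classical normal forms are needed.
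\end{abstract}

\section{Introduction}

In {\em team semantics}, which goes back to Hodges \cite{Hodges97}, a formula is evaluated on a set of assignments, or {\em team}. This makes room for atoms that compare different assignments, such as V\"{a}\"{a}n\"{a}nen's dependence atoms \cite{Van07} and Galliani's inclusion atoms \cite{Galliani12}. In the propositional case, the expressive power of each kind of atom is described by a closure condition. Among the team properties over a finite set of variables that contain the empty team, dependence logic defines the downward closed ones \cite{YV16}, and inclusion logic (with constants allowed in the atoms) defines the union closed ones \cite{Yang22}.

Yang \cite[Theorem 3.9]{Yang24} showed that the logic $\PL(\dep(\cdot),\subseteq)$, which has both kinds of atoms, defines all of these properties. Her proof constructs, for each unwanted team $t$, a formula that holds in a team $s$ just in case $s\neq t$. Since the logic has no Boolean negation, this takes several steps. The condition $t\nsubseteq s$ is expressed by a construction of Huuskonen, presented in \cite{YV16}, which in turn rests on the characteristic formulas of classical logic and their flatness. The condition $s\nsubseteq t$ is expressed with inclusion atoms. A further lemma shows that the two formulas can be joined by the local disjunction. We know of no other proof of the theorem.

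In this note we show that these steps can be bypassed. The idea is that a finite team $s$ belongs to a property $T$ as soon as it contains a member of $T$ that has at least $|s|$ elements. It is therefore enough to be able to say that a team is small, and that a team contains a given team. The first is immediate with dependence atoms and the second with inclusion atoms.

The formulas that make these two statements are known. The size formula is a component of Huuskonen's construction \cite{YV16}, and the containment formula comes from Hella and Stumpf \cite{HS15} and Yang \cite{Yang22}; both appear in \cite{Yang24}. H\"{a}ggblom \cite{Haggblom26} uses disjunctions of containment formulas as a normal form for properties that are upward closed apart from the empty team, and notes that a local disjunction with such a disjunct behaves like a global one. The idea of avoiding negation by treating each cardinality separately is familiar from Berkowitz's slice functions in circuit complexity (see \cite{Valiant86}). Our contribution is the normal form (\ref{nf}) below, which assembles these ingredients into a direct proof.

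Section 2 fixes the definitions. Section 3 gives the proof, which relies on no result from the literature, and then compares it with the original. Section 4 closes with two remarks on the method.

\section{Preliminaries}

We work with the syntax and semantics of \cite{Yang24}, including its unrestricted negation. Fix a finite set $N=\{p_1,\dots,p_n\}$ of propositional variables.\footnote{We assume $n\geq 1$. For $N=\emptyset$ only two team properties contain the empty team, and they are defined by $\bot$ and $\neg\bot$.} The formulas of $\PL(\dep(\cdot),\subseteq)$ over $N$ are given by
\[\phi::= p\mid\bot\mid\dep(q_1\dots q_m,q)\mid a_1\dots a_m\subseteq b_1\dots b_m\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\]
where $p,q,q_i\in N$ and $a_i,b_i\in N\cup\{\top,\bot\}$. A {\em valuation} is a function $v:N\to\{0,1\}$, extended by $v(\top)=1$ and $v(\bot)=0$. A {\em team} is a set $s\subseteq 2^N$ of valuations, so $|s|\leq 2^n$. Satisfaction is defined by:
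\begin{itemize}
\item $s\models p$ ~iff~ $v(p)=1$ for all $v\in s$;
\item $s\models\bot$ ~iff~ $s=\emptyset$;
\item $s\models\dep(q_1\dots q_m,q)$ ~iff~ any two members of $s$ that agree on $q_1,\dots,q_m$ agree on $q$;
\item $s\models a_1\dots a_m\subseteq b_1\dots b_m$ ~iff~ for each $v\in s$ there is $u\in s$ with $v(a_i)=u(b_i)$ for all $i$;
\item $s\models\neg\phi$ ~iff~ $\{v\}\not\models\phi$ for all $v\in s$;
\item $s\models\phi\wedge\psi$ ~iff~ $s\models\phi$ and $s\models\psi$;
\item $s\models\phi\vee\psi$ ~iff~ $s=r\cup r'$ for some teams $r\models\phi$ and $r'\models\psi$.
\end{itemize}
A dependence atom with $m=0$ is written $\dep(q)$ and called a {\em constancy atom}. The connective $\vee$ is the {\em local disjunction}, and an empty disjunction is read as $\bot$. Thus $s$ satisfies a finite disjunction $\bigvee_{i\in I}\phi_i$ iff $s=\bigcup_{i\in I}s_i$ for some teams $s_i\models\phi_i$.

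Every formula has the {\em empty team property}: $\emptyset\models\phi$. Indeed, this is immediate from the first five clauses, and it is preserved by $\wedge$ and $\vee$. Consequently, a team that satisfies one disjunct satisfies the whole disjunction, as the other disjuncts can be given the empty team.

A {\em team property} is a set $T\subseteq\wp(2^N)$, and a formula $\phi$ over $N$ {\em defines} the property $\llbracket\phi\rrbracket=\{s\subseteq 2^N: s\models\phi\}$. A logic is {\em expressively complete} for a class of team properties if, for every finite $N$, its formulas over $N$ define exactly the properties over $N$ in that class.

\section{Expressive completeness via counting}

\subsection{The normal form}

For a number $k\geq 0$ and a nonempty team $t$, put
\[\mu_k=\bigvee_{j=1}^{k}\big(\dep(p_1)\wedge\dots\wedge\dep(p_n)\big)
\quad\text{and}\quad
\iota_t=\bigwedge_{v\in t}\big(\,\underline{v(p_1)}\dots\underline{v(p_n)}\subseteq p_1\dots p_n\big),\]
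where $\underline{1}=\top$ and $\underline{0}=\bot$. In particular, $\mu_0=\bot$.

\begin{lem}\label{blocks}
Let $s$ be a team.
\begin{enumerate}
\item[(i)] $s\models\mu_k$ iff $|s|\leq k$.
\item[(ii)] If $s\neq\emptyset$, then $s\models\iota_t$ iff $t\subseteq s$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) All variables are constant in a team iff the team has at most one element, and $s$ is a union of $k$ such teams iff $|s|\leq k$.

(ii) The left side of the atom for $v$ has the values $v(p_1),\dots,v(p_n)$ under every valuation. As $s\neq\emptyset$, the atom holds iff some $u\in s$ gives these values to $p_1,\dots,p_n$, that is, iff $v\in s$.
\qed\end{proof}

Given a team property $T$, we now form
\begin{equation}\label{nf}
\chi_T=\bigwedge_{k=0}^{2^n-1}\Big(\mu_k\vee\bigvee_{t\in T,\ |t|>k}\iota_t\Big).
\end{equation}
The conjunct with index $k$ is meant to say:
\begin{center}
``if the team has more than $k$ elements,\\ then it contains a member of $T$ with more than $k$ elements.''
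\end{center}

\begin{thm}\label{main}
The logic $\PL(\dep(\cdot),\subseteq)$ is expressively complete for the team properties $T$ with $\emptyset\in T$. Each such $T\subseteq\wp(2^N)$ is defined by $\chi_T$.
\end{thm}
\begin{proof}
By the empty team property, every definable property contains $\emptyset$. Conversely, let $\emptyset\in T$. Since also $\emptyset\models\chi_T$, it remains to show that a nonempty team $s$ satisfies $\chi_T$ iff $s\in T$. We use Lemma \ref{blocks} throughout.

Suppose $s\in T$. For every $k$, the team $s$ satisfies a disjunct of the conjunct with index $k$, namely $\mu_k$ if $|s|\leq k$, and $\iota_s$ if $|s|>k$. Hence $s\models\chi_T$.

Suppose $s\models\chi_T$. The conjunct with index $k=|s|-1$ gives a cover of $s$ by subteams, one satisfying each disjunct. The subteam for $\mu_k$ has fewer than $|s|$ elements, so the subteam $r$ for some $\iota_t$ is nonempty, where $t\in T$ and $|t|\geq|s|$. Then $t\subseteq r\subseteq s$, and therefore $s=t\in T$.
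\qed\end{proof}

The formula $\chi_T$ contains no negation, and its only dependence atoms are constancy atoms. The theorem thus holds equally when negation is restricted or omitted.

\subsection{Comparison with the original proof}

In our notation, the defining formula of \cite{Yang24} is
\[\bigwedge_{t\notin T}(\rho_t\vee\sigma_t),\quad\text{where}\quad
\rho_t=\mu_{|t|-1}\vee\alpha_t\quad\text{and}\quad
\sigma_t=\bigvee_{v\notin t}\iota_{\{v\}},\]
and $\alpha_t$ is a classical formula true under exactly the valuations outside $t$. Its verification also uses both items of Lemma \ref{blocks}, the second for singletons $t$. In addition, it needs the following facts, for nonempty $t$:
\begin{enumerate}
\item[(a)] $\alpha_t$ exists, by the classical normal form theorem, and $s\models\alpha_t$ iff $s\cap t=\emptyset$, by the flatness of classical formulas \cite[Lemmas 3.1 and 3.3]{Yang24};
\item[(b)] $s\models\rho_t$ iff $t\nsubseteq s$, which is Huuskonen's lemma \cite[Lemma 3.5]{Yang24} and the key step in the expressive completeness of propositional dependence logic;
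\item[(c)] $s\models\sigma_t$ iff $s\nsubseteq t$ or $s=\emptyset$ \cite[Lemma 3.7]{Yang24};
\item[(d)] $s\models\rho_t\vee\sigma_t$ iff $s\neq t$ \cite[Lemma 3.8]{Yang24}.
\end{enumerate}
The proof of Theorem \ref{main} uses none of (a)--(d). It replaces them by a single comparison of cardinalities.

The formulas also differ in size. The original has $2^{2^n}-|T|$ conjuncts, whereas (\ref{nf}) has $2^n$. Each $\iota_t$ with $t\in T$ occurs in $|t|$ of these, so the number of occurrences of dependence and inclusion atoms in (\ref{nf}) is
\[n\sum_{k<2^n}k+\sum_{t\in T}|t|^2\;\leq\;4^n(n+|T|).\]
When $|T|=2^{O(n)}$, our formula is therefore singly exponential in $n$, while the original is doubly exponential. When $T$ omits only a few teams, the original is the shorter one.

\section{Concluding remarks and further directions}

We have proved Yang's expressive completeness theorem by sorting the members of a team property by size. The argument asks little of the disjunction. Every cover that we construct can be chosen disjoint, and every cover that we analyse is arbitrary. So Theorem \ref{main} also holds, for teams $s\subseteq 2^N$, under the {\em strict} semantics, in which the clause for $\vee$ requires $r\cap r'=\emptyset$.

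The argument also explains why the logic can do without the global disjunction. Let $\nu_k$ be the disjunction of $\iota_t$ over all teams $t$ with $|t|>k$. By Lemma \ref{blocks}(ii), a nonempty team satisfies $\nu_k$ iff it has more than $k$ elements. For formulas $\phi,\psi$ over $N$ and $s\subseteq 2^N$, we then have
\[s\models\phi\ \text{ or }\ s\models\psi\quad\iff\quad s\models\bigwedge_{k=0}^{2^n-1}\big(\mu_k\vee(\nu_k\wedge\phi)\vee(\nu_k\wedge\psi)\big).\]
Both sides hold for $s=\emptyset$, so let $s\neq\emptyset$. From left to right, $s$ satisfies a disjunct of each conjunct. From right to left, the conjunct with $k=|s|-1$ yields a nonempty subteam satisfying $\nu_k\wedge\phi$ or $\nu_k\wedge\psi$, and $\nu_k$ forces this subteam to be $s$. This definition of the global disjunction depends on $N$ and has size exponential in $n$. We have not determined whether either feature can be avoided.

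\end{document}
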